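# Loss asymptotics beyond the kernel regime for shallow ReLU networks with slowly rotating neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit power laws for the training loss on rough targets are known mainly for linearized networks. We prove such laws for the nonlinear gradient flow of a shallow ReLU network in the mean field scaling, without any symmetry of the data or the target. We require some neurons to rotate slowly. It is enough that an arbitrarily small fraction keep their directions while the rest follow ordinary gradient flow.

For the indicator of any smooth bounded domain in dimension $d\ge2$, with a decaying data density that is continuous and positive near the boundary, the loss is $t^{-2/(d+3)+o(1)}$. For Gaussian process targets with singularity degree $\beta<d+3$ on compactly supported data, the exponent is $2\beta/(d+3+\beta)$. Both laws hold at infinite width, and at finite width for a polynomially long time.

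For discontinuous targets we also find the leading term. If the width is infinite and only the two scales of each neuron are trained, then $L(t)\sim C(\log t/t)^{2/(d+3)}$, where $C$ is a weighted boundary integral of the absolute Gaussian curvature to the power $1/(d+3)$. An integral of the same form gives the loss after long training with small weight decay, also with moving directions. For ordinary gradient flow with no slow neurons, we prove only that our exponents cannot be exceeded.

## 1 Introduction

A quantitative theory of neural networks should predict a learning curve from the target function, the data and the model. Velikanov and Yarotsky (2021) gave such a prediction for wide networks with linearized dynamics. They derived laws $L(t)\sim Ct^{-\xi}$ with explicit coefficients for general smooth data distributions. For ReLU, their exponent is $\xi=\frac1{d+1}$ if the target jumps across a smooth surface, and $\xi=\frac\beta{d+1}$ if it is a Gaussian process whose covariance has a singularity of degree $\beta$. They proposed the same exponents for the mean field regime, by linearizing at the limit of training.

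For these targets, however, training has no limit. The weights must diverge if the loss is to vanish, and the tangent kernel never settles. The question is whether a universal and explicit law survives.

In this paper we show that it does, provided that some neurons change their directions slowly (condition (5) below). The exponents are

$$\xi=\frac{2}{d+3}\quad\text{(curved discontinuity)},\qquad \xi=\frac{2\beta}{d+3+\beta}\quad\text{(Gaussian process, }\beta<d+3\text{, compactly supported data)}.$$

They hold from a random initialization of any scale. The first exceeds the kernel exponent for every $d\ge2$. The second exceeds it exactly when $d>\beta+1$.

Our main result is the leading term for a target with a jump $g$ across a smooth closed surface $S$. For an infinitely wide network in which the directions are fixed and the input and output scales of each neuron are trained, we prove that

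$$L(t)\sim\Big(\frac{\log t}{2t}\Big)^{\frac2{d+3}}\int_S c_{\sigma}\,|g|^{\frac{2d+4}{d+3}}\,\mu^{\frac{d+1}{d+3}}\Big(\frac{|K|\,(1+(n\cdot y)^2)}{(2\pi)^{d-1}}\Big)^{\frac1{d+3}}dS(y).\tag{1}$$

Here $\mu$ is the data density, $n$ the unit normal, $K$ the Gaussian curvature, and $\sigma$ the signature of the second fundamental form. The numbers $c_\sigma$ depend only on $d$ and $\sigma$. Curvature does not enter the kernel law, where every part of the surface contributes. In (1), flat and cylindrical parts contribute nothing.

The proof has two parts. We first show that training follows, up to logarithms, the optimal tradeoff between the loss and the weight norm. We then magnify a thin layer around $S$. There, both this tradeoff and the dynamics with fixed directions split into one-dimensional obstacle problems.

We also treat weight decay and ordinary gradient flow. For the latter we obtain a lower bound on the loss only. A matching upper bound for general domains remains open.

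## 2 Related work

The kernel description of training is due to Jacot et al. (2018). Our two target classes, and the aim of localizing the loss on the discontinuity, come from Velikanov and Yarotsky (2021).

For the mean field regime (Mei et al., 2018), Chizat and Bach (2018) proved that limits of the flow are globally optimal under suitable assumptions. Chizat et al. (2026) obtained polynomial rates locally, near regular representable targets. Wojtowytsch and E (2020) used the growth of the weights to prove slow convergence for some Lipschitz targets. Proposition 2 is a sharpened form of their argument.

Bordelon et al. (2025) found, in a solvable linear network, that feature learning changes a kernel exponent $\xi_0<1$ into $2\xi_0/(1+\xi_0)$. Our Gaussian exponent has this form if $\xi_0=\frac\beta{d+3}$ is the exponent of training the last layer only. Our exponent for discontinuities does not have this form for either $\xi_0=\frac1{d+3}$ or $\xi_0=\frac1{d+1}$.

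Training a product of two scales is an exponentiated gradient method (Kivinen and Warmuth, 1997; Ghai et al., 2020; Woodworth et al., 2020). The closest earlier results are those of Chizat (2022a, 2022b). He used slow motion of the directions to obtain global convergence, and bounded the error of multiplicative updates by a regularized optimal value. Theorem 1 builds on these ideas. Its new points are that a polynomially rare group of slow neurons suffices, whatever the others do, and that the bound determines the exponent from both sides. We are not aware of an earlier exact asymptotic of the type (1), or of the tradeoff in Theorem 2(a).

We use the variation norm of Bach (2017) and its Radon description (Ongie et al., 2020; Mao et al., 2024). Lemma 3 uses a decomposition into plates in the manner of Seeger et al. (1991). The one-dimensional limit dynamics is an inverse scale space flow in the sense of Burger et al. (2006).

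## 3 Long-time evolution of the loss

Let $d\ge2$, and let $\mu$ be a probability density on $\mathbb R^d$ with $\mu(x)\le C(1+|x|)^{-d-3}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$.

A neuron has an output weight $a$ and an input weight $w=\gamma u$, which includes the bias. Here $\gamma>0$ and $u\in\mathbb S^d$. With $\psi_u(x)=(u\cdot(x,1))_+$, the network, its loss on the target $f$, and its weight norm are

$$\tilde f=\mathbb E[a\gamma\,\psi_u],\qquad L=\tfrac12\|f-\tilde f\|^2,\qquad R=\tfrac12\mathbb E[a^2+\gamma^2].\tag{2}$$

The symbol $\mathbb E$ is the average over $N$ neurons, or an expectation at infinite width.

Put $V_t(u)=\langle f-\tilde f_t,\psi_u\rangle$. Each neuron has its own angular learning rate $\eta\in[0,1]$ and evolves by

$$\dot a=\gamma V_t(u)-\lambda a,\qquad \dot\gamma=aV_t(u)-\lambda\gamma,\qquad \dot u=\eta\,\frac a\gamma\,\nabla V_t(u).\tag{3}$$

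The gradient is taken on the sphere, and $\lambda\in[0,1]$ is the weight decay. For $\eta\equiv1$ this is ordinary gradient flow in $(a,w)$, written in polar coordinates. In all cases,

$$\frac d{dt}(L+\lambda R)=-\mathbb E\big[\dot a^2+\dot\gamma^2+\eta a^2|\nabla V_t(u)|^2\big].\tag{4}$$

For bounded $f$, the decay of $\mu$ makes $\nabla V_t$ Lipschitz, and Picard iteration gives a unique global solution. For other $f$, our statements apply to any solution.

The neurons are initialized i.i.d., with $u$, $\eta$ and the pair $(a,\gamma)$ independent. The direction $u$ has a density $\varpi$ with respect to the surface measure $du$, bounded above and below by positive constants. The law of $(a,\gamma)$ has finite second moments, is symmetric in $a$, and satisfies $|a|\le\gamma$. An example is an isotropic Gaussian $w$ of any variance with $a=\pm|w|$.

Our assumption on the learning rates is that, for some $c>0$ and $A\ge0$,

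$$\mathbb P(\eta\le x)\ge c\,x^A\qquad(0<x\le1).\tag{5}$$

It holds if any positive fraction of the neurons has $\eta=0$ and the rest have $\eta=1$. It also holds for $\eta$ uniform on $[0,1]$, in which case no neuron is frozen. It fails for $\eta\equiv1$.

We compare training with the static quantity

$$\mathcal L(\lambda)=\inf_\rho\Big\{\tfrac12\Big\|f-\int\psi_u\,d\rho(u)\Big\|^2+\lambda\|\rho\|_{TV}\Big\},\tag{6}$$

where $\rho$ ranges over signed measures on $\mathbb S^d$. Since $|a\gamma|\le\frac12(a^2+\gamma^2)$, every network satisfies

$$L+\lambda'R\ge\mathcal L(\lambda')\qquad\text{for all }\lambda'>0.\tag{7}$$

Training nearly attains this bound.

**Theorem 1.** *Let $f\in L^2(\mu)$ and assume (5). There is a constant $C$, independent of $t$, $\lambda$ and $N$, such that*

$$L(t)+\Big(\lambda+\frac1{2t}\Big)R(t)\le\mathcal L\Big(\lambda+C\frac{\log t}t\Big)+\frac Ct.\tag{8}$$

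*At infinite width this holds for all $t\ge2$. At width $N$ it holds for $2\le t\le N^{1/(d+2A+1)}$, on an event whose probability tends to one as $N\to\infty$.*

At finite width, all consequences of Theorem 1 are understood on this event and uniformly in this range of times.

**Corollary 1.** *Assume (5) and train without weight decay. If $\mathcal L(\lambda)=\lambda^{\xi+o(1)}$ as $\lambda\to0$, with $0<\xi<1$, then $L(t)=t^{-\xi+o(1)}$ and $R(t)=t^{1-\xi+o(1)}$.*

Both statements are proved in Section A of the supplementary material (SM). They give $\mathcal L$ the role that the spectrum plays in the linearized theory. Section 4 collects the tools for computing it, Section 5 contains the results for the two target classes, and Section 6 gives extensions.

## 4 Background

### 4.1 Wide networks and the Radon transform

Write $\langle b\rangle=\sqrt{1+|b|^2}$ and $u=(\omega,-b)/\langle b\rangle$, with $\omega\in\mathbb S^{d-1}$ and $b\in\mathbb R$. Then $\psi_u(x)=(\omega\cdot x-b)_+/\langle b\rangle$ and $du=\langle b\rangle^{-d-1}db\,d\omega$. For a Schwartz function $F$ with Fourier transform $\widehat F(k)=\int Fe^{-ik\cdot x}dx$, put

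$$M_jF(\omega,b)=\frac1{2\pi}\int_{\mathbb R}|k|^j\,\widehat F(k\omega)\,e^{ikb}\,dk .$$

This function is even in $(\omega,b)$, and $M_0$ is the Radon transform. Fourier inversion in polar coordinates, followed by two integrations by parts in $b$, gives

$$F=\int\rho_F(u)\,\psi_u\,du,\qquad \rho_F(u)\,du=-\frac{\langle b\rangle}{2(2\pi)^{d-1}}\,M_{d+1}F\;db\,d\omega.\tag{9}$$

The density $\rho_F$ is bounded, because $M_{d+1}F=O(\langle b\rangle^{-d-2})$. If $\widehat F$ vanishes near the origin, then also

$$\int F\,\psi_u\,dx=-\langle b\rangle^{-1}M_{-2}F(\omega,b).\tag{10}$$

Finally, Fenchel duality turns (6) into

$$\mathcal L(\lambda)=\max\Big\{\langle f,P\rangle-\tfrac12\|P\|^2:\ \sup_u|\langle P,\psi_u\rangle|\le\lambda\Big\}.\tag{11}$$

### 4.2 Limits of convex gradient flows

Let $E_\varepsilon$ and $E_0$ be proper, convex, lower semicontinuous functions on a Hilbert space. We say that $E_\varepsilon\to E_0$ in the sense of Mosco if two conditions hold:

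- $\liminf E_\varepsilon(P_\varepsilon)\ge E_0(P)$ whenever $P_\varepsilon\to P$ weakly;
- each $P$ is the strong limit of some $P_\varepsilon$ with $E_\varepsilon(P_\varepsilon)\to E_0(P)$.

We use two consequences (Attouch, 1984, Theorems 3.26 and 3.74). First, the minima of $E_\varepsilon+\frac12\|\cdot\|^2$ converge to that of $E_0+\frac12\|\cdot\|^2$. Second, let $P^\varepsilon_\tau$ and $P^0_\tau$ be the gradient flows started at zero. If $E_\varepsilon(0)\to E_0(0)<\infty$, then $E_\varepsilon(P^\varepsilon_\tau)\to E_0(P^0_\tau)$ for every $\tau$.

## 5 Asymptotic analysis of the two target classes

### 5.1 The boundary layer and its constants

Put $m=\frac{d+3}2$. Let $\mathcal S_0$ be the space of real functions on $\mathbb R$ with Fourier transform in $C_c^\infty(\mathbb R\setminus\{0\})$. For an integer $\sigma$, let $J_\sigma$ be the Fourier multiplier

$$|k|^{-m}\,e^{\,i\pi\sigma\operatorname{sgn}(k)/4}.$$

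As we show in Lemma 2, $J_\sigma$ describes the response of a nearly tangent neuron to an error concentrated near a surface of signature $\sigma$.

Let $\mathcal C_\sigma$ be the closure in $L^2(\mathbb R)$ of $\{h\in\mathcal S_0:\|J_\sigma h\|_\infty\le1\}$. The functional $\ell(h)=\int_{-\infty}^0h$ extends continuously to $\mathcal C_\sigma$ (Lemma 1). Let $h^\sigma_\tau$ be the gradient flow, started at zero, of the convex function equal to $-\ell$ on $\mathcal C_\sigma$ and $+\infty$ elsewhere. Define

$$k_\sigma=\max_{h\in\mathcal C_\sigma}\big(\ell(h)-\tfrac12\|h\|_2^2\big),\qquad c_\sigma=\frac{d+1}{2(d+3)}\,\ell(h_1^\sigma).\tag{12}$$

These numbers are positive and finite, and depend only on $d$ and $\sigma$. We do not have closed forms for them.

### 5.2 The loss function

**Scenario 1: a discontinuous target.** Let $f=g\mathbf 1_\Omega$, where $g\in C_c^\infty(\mathbb R^d)$ and $\Omega$ is a bounded open set with $C^\infty$ boundary $S$. Assume that $\mu$ is continuous and positive near $S$.

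Let $n(y)$ be the outer normal and $K(y)$ the product of the principal curvatures, which we take positive for a ball. Let $\sigma(y)$ be the sum of their signs. Put

$$\xi=\frac1m=\frac2{d+3},\qquad \theta(y)=(2\pi)^{-\frac{d-1}2}|K(y)|^{1/2}\,\langle n(y)\cdot y\rangle,\qquad G=|g|^{2-\xi}\mu^{1-\xi}\theta^{\xi}.$$

We assume that $gK$ does not vanish identically on $S$. This is automatic for an indicator, since $K\ne0$ at a point of $S$ farthest from the origin.

**Theorem 2.** *In Scenario 1 the following hold.*

*(a) As $\lambda\to0$,*
$$\mathcal L(\lambda)\sim\lambda^\xi\int_Sk_{\sigma(y)}\,G(y)\,dS.$$

*(b) Under (5) and without weight decay, $L(t)=t^{-\xi+o(1)}$.*

*(c) At infinite width, with $\eta\equiv0$ and without weight decay,*
$$L(t)\sim\Big(\frac{\log t}{2t}\Big)^{\xi}\int_Sc_{\sigma(y)}\,G(y)\,dS.$$

Part (c) is formula (1). Its coefficient does not depend on the scale of the initialization or on $\varpi$. The domain need not be convex, and $K$ may vanish on a set of positive area.

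The full proof is in Sections B–D (SM), and the mechanism is as follows. At time $t$ the accumulated error lies in a layer of thickness $\varepsilon$ around $S$. A tangent hyperplane meets this layer in a region of area about $\varepsilon^{(d-1)/2}|K|^{-1/2}$, so the corresponding neuron receives a signal of order $\varepsilon^m|K|^{-1/2}$. Its weight grows exponentially in the accumulated signal, and becomes large enough to cancel the error when that signal reaches $\frac12\log t$. Hence $\varepsilon^m=\frac{\log t}{2t}$. In the limit, the exponential becomes the constraint that defines $\mathcal C_\sigma$.

**Scenario 2: a target drawn from a Gaussian process.** Let $\mu$ have compact support in an open ball $B$ and be bounded below by a positive constant on some ball. Let $f$ be a continuous centered Gaussian field, independent of the initialization. Assume that, for some $0<\beta<d+3$,

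$$\operatorname{Var}\int f\varphi\,dx\asymp\|\varphi\|^2_{H^{-(d+\beta)/2}}\qquad\text{for }\varphi\in C_c^\infty(B).\tag{13}$$

This is a two-sided form of the condition that the covariance has a singularity of degree $\beta$. Matérn fields satisfy it. The output of an infinitely wide random shallow ReLU network satisfies it with $\beta=3$ (Section E).

**Theorem 3.** *In Scenario 2, put $\xi=\frac{2\beta}{d+3+\beta}$. For almost every $f$ we have $\mathcal L(\lambda)=\lambda^{\xi+o(1)}$. Consequently, under (5) and without weight decay, $L(t)=t^{-\xi+o(1)}$.*

## 6 Extensions

### 6.1 Weight decay

With small weight decay we obtain the leading term for moving directions and at finite width too.

**Proposition 1.** *In Scenario 1, assume (5). If $\lambda\to0$ and $\lambda t/\log t\to\infty$, with $t$ in the range of Theorem 1, then*

$$L(t)\sim\frac{d+1}{d+3}\,\lambda^{\frac2{d+3}}\int_Sk_{\sigma(y)}\,G(y)\,dS.$$

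### 6.2 Ordinary gradient flow

The next bound does not require (5), so it covers $\eta\equiv1$.

**Proposition 2.** *Train without weight decay, at any width and with any learning rates $\eta\in[0,1]$. For every $f\in L^2(\mu)$ and $0<\xi<1$,*

$$\limsup_{t\to\infty}t^\xi L(t)\ge(1-\xi)\Big(\frac{1-\xi}2\Big)^{\xi}\liminf_{\lambda\to0}\lambda^{-\xi}\mathcal L(\lambda).$$

Thus ordinary gradient flow cannot exceed the exponents of Theorems 2 and 3, and freezing an arbitrarily small fraction of the directions attains them. All our exponents refer to flow time. We make no claim about the number of discrete steps.

For $\beta=3$ our exponent is $\frac6{d+6}$. In dimensions $2$ and $3$ it is smaller than $\frac3{d+1}$, so in Scenario 2 the kernel law fails there for the ordinary mean field flow. The two exponents agree only at $d=4$, where both equal $\frac35$. This is the dimension of the mean field experiment of Velikanov and Yarotsky (2021).

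# Supplementary material

## A Derivation of the loss asymptotics from the function $\mathcal L$

**Proof of Theorem 1.** Fix $T\ge2$. Write $r=f-\tilde f$ and $U(u)=\int_0^TV_t(u)\,dt$.

By (4), $\|r_t\|$ stays bounded. Hence all $V_t$ are Lipschitz with a common constant $C_1$. From (3),

$$\dot R=2\langle r,\tilde f\rangle-2\lambda R.\tag{A.1}$$

Since $\langle f-\tilde f,\tilde f\rangle\le\frac14\|f\|^2$, we get $R(T)\le CT$. Also from (3),

$$(\gamma\pm a)(T)=(\gamma\pm a)(0)\exp\Big(\pm\int_0^TV_t(u_t)\,dt-\lambda T\Big).\tag{A.2}$$

Thus $\gamma>0$ and $|a|\le\gamma$ at all times, and $|\dot u|\le C_1\eta$.

Let $|U|$ attain its maximum at $u_*$, and let $\pm$ be the sign of $U(u_*)$. Fix $\gamma_0>0$ with $\mathbb P(\gamma(0)\ge\gamma_0)>0$. Consider the neurons with

$$|u(0)-u_*|\le T^{-1},\qquad\eta\le T^{-2},\qquad\pm a(0)\ge0,\qquad\gamma(0)\ge\gamma_0.\tag{A.3}$$

At infinite width they form a fraction at least $cT^{-d-2A}$ of the network. Up to time $T$, each stays within $(1+C_1)/T$ of $u_*$. Therefore $\int_0^TV_t(u_t)\,dt=U(u_*)+O(1)$ for each of them.

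Since $\frac12(a^2+\gamma^2)\ge\frac14(\gamma\pm a)^2$, identity (A.2) gives

$$CT\ge R(T)\ge c\,T^{-d-2A}\exp\big(2\|U\|_\infty-2\lambda T\big).$$

It follows that

$$\|U\|_\infty\le\lambda T+C\log T.\tag{A.4}$$

Now let $h=\int\psi_u\,d\rho$. Combining $\|r\|^2=\langle r,f-h\rangle+\langle r,h\rangle-\langle r,\tilde f\rangle$ with (A.1) yields

$$L+\lambda R+\tfrac12\dot R\le\tfrac12\|f-h\|^2+\int V_t\,d\rho.$$

Average over $[0,T]$ and use that $L+\lambda R$ is nonincreasing. The last term is then at most $\|U\|_\infty\|\rho\|_{TV}/T$. Applying (A.4) and minimizing over $\rho$ proves (8).

At width $N$, the quantities $R(0)$ and $L(0)$ are bounded by a constant with probability tending to one. It remains to bound the fraction (A.3) from below. It suffices to do this for both signs, for dyadic $T\le2N^{1/(d+2A+1)}$, and for caps of radius $1/(2T)$ centered on a net of that mesh. There are polynomially many such sets, and each has expected count at least $cN^{1/(d+2A+1)}$. Chernoff's inequality and a union bound finish the proof. ∎

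**Proof of Corollary 1.** By (8), $L(t)\le t^{-\xi+o(1)}$ and $R(t)\le t^{1-\xi+o(1)}$. Fix a small $\delta>0$. Inequality (7) with $\lambda'=t^{-1-\delta}$ gives

$$L(t)\ge t^{-\xi-\delta\xi+o(1)}-t^{-\xi-\delta+o(1)}.$$

The first term dominates because $\xi<1$. Similarly, $\lambda'=t^{-1+\delta}$ gives $R(t)\ge t^{(1-\xi)(1-\delta)+o(1)}$. Let $\delta\to0$. ∎

**Proof of Proposition 1.** By Theorem 2(a) and (8), $L+\lambda R\le(1+o(1))\mathcal L(\lambda)$. So every limit point $(l_0,r_0)$ of $(L,\lambda R)/\mathcal L(\lambda)$ has $l_0+r_0\le1$. By (7), it also has $l_0+xr_0\ge x^\xi$ for all $x>0$. This line is therefore the tangent to $x^\xi$ at $x=1$, and $l_0=1-\xi$. ∎

**Proof of Proposition 2.** We may assume that $\bar C=\limsup t^\xi L(t)$ is finite. By (4), $\frac d{dt}\sqrt{2R}\le(-\dot L)^{1/2}$. Put $\alpha=\frac{1+\xi}2$. The Cauchy–Schwarz inequality and an integration by parts give

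$$\Big(\int_0^T(-\dot L)^{1/2}dt\Big)^2\le\frac{T^{1-\alpha}}{1-\alpha}\Big(\alpha\int_0^TL(t)\,t^{\alpha-1}dt-T^\alpha L(T)\Big).$$

Along a sequence with $T^\xi L(T)\to\bar C$, this implies

$$R(T)\le\Big(\frac{2\xi\bar C}{(1-\xi)^2}+o(1)\Big)T^{1-\xi}.$$

Now (7) with $\lambda'=\frac{1-\xi}{2T}$ gives $\mathcal L(\lambda')\le\big(\frac{\bar C}{1-\xi}+o(1)\big)T^{-\xi}$, which is the claim. ∎

## B The one-dimensional problem

We write $(\cdot,\cdot)$ for the pairing on $\mathbb R$, and $J'_\sigma=(J_\sigma^*)^{-1}$ for the multiplier $|k|^me^{i\pi\sigma\operatorname{sgn}(k)/4}$.

Fix a real radial function $\phi$ on $\mathbb R^d$ with $\widehat\phi\in C_c^\infty$ and $\widehat\phi=1$ near the origin. Its Radon transform $M_0\phi$ depends only on $b$. Put

$$e=\mathbf 1_{s<0}-\mathbf 1_{s<0}*M_0\phi,\qquad e_D(s)=e(s/D).$$

Here and below, $D\ge1$ is a power of two.

**Lemma 1.**

*(i) A function $h\in L^2(\mathbb R)$ belongs to $\mathcal C_\sigma$ if and only if $|(h,v)|\le\|J'_\sigma v\|_1$ for all $v\in\mathcal S_0$.*

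*(ii) The functional $\ell$ extends continuously to $\mathcal C_\sigma$, and there $|\ell(h)-(e_D,h)|\le CD^{1-m}$.*

*Proof.* (i) Necessity follows from $(h,v)=(J_\sigma h,J'_\sigma v)$ for $h\in\mathcal S_0$.

Conversely, the Hahn–Banach theorem gives a function $H$ with $\|H\|_\infty\le1$ and $(h,v)=(H,J'_\sigma v)$ for all $v\in\mathcal S_0$. Away from $k=0$, the transform $\widehat H$ is then a function of modulus $|k|^{-m}|\widehat h|$. Convolving with a nonnegative band-limited approximate identity, we may assume that $\widehat H$ has compact support.

Choose a real $\chi$ with $|\chi|\le1=\chi(0)$ and $\widehat\chi\in C_c^\infty(-1,1)$. Put $H_D=\chi(\cdot/D)H$ and $h_D=J_\sigma^{-1}H_D$. Then $\widehat H_D\in C_c^\infty(\mathbb R)$. Smoothly removing the frequencies below $\delta$ changes $H_D$ by $O(\delta)$ in $L^\infty$, and $h_D$ by $o(1)$ in $L^2$. Hence $h_D\in\mathcal C_\sigma$.

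The family $h_D$ is bounded in $L^2$. Indeed, the frequencies $|k|\le2/D$ contribute at most $CD^{-2m}\|H_D\|_2^2\le CD^{1-2m}$ to $\|h_D\|_2^2$. For $|k|>2/D$, the convolution defining $\widehat H_D(k)$ involves only frequencies of modulus at least $|k|/2$. There we get

$$|\widehat h_D|\le C\,|\widehat h|*D|\widehat\chi(D\,\cdot)|,$$

and Young's inequality applies.

Finally, $(h_D,v)=(H_D,J'_\sigma v)\to(h,v)$ for $v\in\mathcal S_0$. So $h_D\to h$ weakly. The closed convex set $\mathcal C_\sigma$ is weakly closed, and thus contains $h$.

(ii) The function $e_2-e_1$ lies in $\mathcal S_0$. By (i) and scaling, $|(e_{2D}-e_D,h)|\le CD^{1-m}$ on $\mathcal C_\sigma$. So $(e_D,h)$ converges uniformly at the stated rate. For $h\in\mathcal S_0$, its limit is $\int(\mathbf 1_{s<0}-\frac12)h=\ell(h)$. ∎

Part (ii) gives $\ell(h)\le C(1+\|h\|_2)$, so the constants (12) are finite. They are positive because $\ell$ takes positive values on the convex set $\mathcal C_\sigma$, which contains zero. We extend $\ell$ to multiples of $\mathcal C_\sigma$ by homogeneity.

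## C Representation of thin layers by neurons

Let $\zeta\in C^\infty(S)$, and let $\varphi$ be real with $\widehat\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Put $\varphi_\varepsilon=\varepsilon^{-d}\varphi(\cdot/\varepsilon)$ and

$$F_\varepsilon=\varepsilon\,(\zeta\,dS)*\varphi_\varepsilon.\tag{C.1}$$

Rescaling the surface integral shows that, for every $q$,

$$|F_\varepsilon(x)|\le C_q\Big(1+\frac{\operatorname{dist}(x,S)}\varepsilon\Big)^{-q},\qquad F_\varepsilon(y+\varepsilon s\,n(y))\to\zeta(y)\,M_0\varphi(n(y),s).\tag{C.2}$$

Suppose that the normals on $\operatorname{supp}\zeta$ lie in a small cap, and let $h\in\mathcal S_0$. Using an angular cutoff, choose $\varphi$ so that $\widehat\varphi(k\omega)=\widehat h(k)$ for all real $k$ and all $\omega$ near that cap. For different caps we use rotations of one such $\varphi$. The limit in (C.2) is then $\zeta(y)h(s)$, and we call $F_\varepsilon$ a *layer with profile $\zeta h$*.

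### C.1 Curved patches

**Lemma 2.** *Let $F_\varepsilon$ be a layer with profile $\zeta h$, where $\zeta$ is supported in a small patch on which $K\ne0$. Let $S^*\subset\mathbb S^d$ be the compact set of those $u$ whose hyperplane is tangent to $S$ at a point of $\operatorname{supp}\zeta$.*

*(i) We have $\|\rho_{F_\varepsilon}\|_\infty=O(\varepsilon^{-m})$ and*
$$\varepsilon^{m-1}\|\rho_{F_\varepsilon}\|_1\to\|J'_\sigma h\|_1\int_S|\zeta|\,\theta\,dS.$$

*(ii) Uniformly in $u$,*
$$\varepsilon^{-m}\Big|\int F_\varepsilon\psi_u\,dx\Big|\le\min\Big\{\|J_\sigma h\|_\infty\sup\frac{|\zeta|}\theta,\ \frac C{1+\operatorname{dist}(u,S^*)/\varepsilon}\Big\}+O(\varepsilon).$$

*Proof.* On the patch, $\sigma$ is constant and $y\mapsto n(y)$ is a diffeomorphism with Jacobian $|K|$. In the direction $n(y)$, the height function on the patch has $y$ as its only critical point. Stationary phase (Hörmander, 1983, Section 7.7) gives, as $|k|\to\infty$,

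$$e^{ik\,n(y)\cdot y}\;\widehat{\zeta\,dS}(k\,n(y))=\Big(\frac{2\pi}{|k|}\Big)^{\frac{d-1}2}\Big(\frac{\zeta(y)}{|K(y)|^{1/2}}\,e^{i\pi\sigma\operatorname{sgn}(k)/4}+O(|k|^{-1})\Big).$$

This is uniform on compact subsets of the patch, and each $k$-derivative of the remainder gains a factor $|k|^{-1}$.

Now multiply by $\varepsilon|k|^j\widehat h(\varepsilon k)$ and invert the Fourier transform. With $b=n(y)\cdot y+\varepsilon s$, we get for every $q$

$$M_{-2}F_\varepsilon(n(y),b)=\varepsilon^{m}\Big[(2\pi)^{\frac{d-1}2}\frac{\zeta(y)}{|K(y)|^{1/2}}\,J_\sigma h(s)+O(\varepsilon\langle s\rangle^{-q})\Big],$$

$$M_{d+1}F_\varepsilon(n(y),b)=\varepsilon^{-m}\Big[(2\pi)^{\frac{d-1}2}\frac{\zeta(y)}{|K(y)|^{1/2}}\,J'_\sigma h(s)+O(\varepsilon\langle s\rangle^{-q})\Big].$$

The opposite directions are covered by evenness. For $\omega$ outside a neighborhood of $\pm n(\operatorname{supp}\zeta)$ there is no stationary point, and both functions are $O(\varepsilon^q\langle b\rangle^{-q})$.

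For (i), insert the second formula into (9). Use $db\,d\omega=\varepsilon|K|\,ds\,dS$, and count both orientations. For (ii), insert the first formula into (10). Note that $\langle n\cdot y\rangle/\langle b\rangle=1+O(\varepsilon|s|)$, and that $\operatorname{dist}(u,S^*)\le\varepsilon|s|$ whenever $\zeta(y)\ne0$. ∎

### C.2 Arbitrary patches

**Lemma 3.** *Let $F_\varepsilon$ be given by (C.1), with $0<\varepsilon\le1$.*

*(i) We have $\|\rho_{F_\varepsilon}\|_1\le C\varepsilon^{1-m}$ and $\|\rho_{F_\varepsilon}\|_\infty\le C\varepsilon^{-d-1}$.*

*(ii) For every $Q\ge1$, each point $y_0$ with $K(y_0)=0$ has a neighborhood such that, for $\zeta$ supported in it,*
$$\limsup_{\varepsilon\to0}\varepsilon^{m-1}\|\rho_{F_\varepsilon}\|_1\le\frac{C_\varphi}Q\int_S|\zeta|\,dS.$$
*The constant $C_\varphi$ does not depend on $Q$, $y_0$ or $\zeta$, and is unchanged by rotations of $\varphi$.*

*Proof.* Put $\Phi_\omega=M_{d+1}\varphi(\omega,\cdot)$. Then

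$$M_{d+1}F_\varepsilon(\omega,b)=\varepsilon^{-d-1}\int_S\zeta(y)\,\Phi_\omega\Big(\frac{b-\omega\cdot y}\varepsilon\Big)\,dS.\tag{C.3}$$

Since $\Phi_\omega\in\mathcal S_0$, it has Schwartz antiderivatives of all orders, uniformly in $\omega$. The $L^\infty$ bound follows from (C.3) and (9). For the $L^1$ bounds we may take $\varepsilon$ small.

Locally, write $S$ as a graph $x_d=Y(x')$ with $|\nabla Y|\le1$. In case (i), put $Q=1$. In case (ii), use the tangent plane at $y_0$ and take the first axis in the kernel of the Hessian of $Y$ there. Then shrink the neighborhood until $|\partial_1\nabla Y|\le Q^{-2}$.

Put $Z=\sqrt\varepsilon\operatorname{diag}(Q,1,\dots,1)$. Split $\zeta$ by a smooth lattice partition of unity into plates $x'=x_c+Zz$, $z\in[-1,1]^{d-1}$. On each plate,

$$Y(x_c+Zz)=Y(x_c)+\nabla Y(x_c)\cdot Zz+\varepsilon\,\Gamma(z).$$

For small $\varepsilon$, the function $\Gamma$ is bounded in $C^{2d+1}$ independently of $Q$. Indeed, its second derivatives are bounded by our choice of neighborhood, and its higher derivatives are $O_Q(\sqrt\varepsilon)$.

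The plate contributes to (C.3) the term

$$\varepsilon^{-d-1}\det Z\int\chi(z)\,\Phi_\omega\big(s-v\cdot z-\omega_d\Gamma(z)\big)\,dz,\qquad v=\varepsilon^{-1}Z\big(\omega'+\omega_d\nabla Y(x_c)\big).$$

Here $y_c$ is the center of the plate and $s=(b-\omega\cdot y_c)/\varepsilon$. The amplitude $\chi$ has compact support and satisfies $\|\chi\|_{C^{2d}}\le C|\zeta(y_c)|+o(1)$.

For large $|v|$, integrate by parts $2d$ times in the direction of $v$. Each step replaces $\Phi_\omega$ by an antiderivative and gains a factor $|v|^{-1}$. So, for all $v$, the norm of this term in $L^1(\langle b\rangle\,db)$ is at most

$$C\,\varepsilon^{-d}\det Z\;\|\chi\|_{C^{2d}}\,\langle v\rangle^{-2d}.$$

The map $\omega\mapsto\omega'+\omega_d\nabla Y(x_c)$ is bi-Lipschitz near its two zeros $\pm n(y_c)$, and bounded away from zero elsewhere. Hence

$$\int\langle v\rangle^{-2d}\,d\omega\le C\,\frac{\varepsilon^{d-1}}{\det Z}+C\varepsilon^d.$$

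Each plate therefore contributes at most $C\varepsilon^{-1}\|\chi\|_{C^{2d}}$ to $\|\rho_{F_\varepsilon}\|_1$. The number of plates per unit area is of order $Q^{-1}\varepsilon^{-(d-1)/2}$, and $m-1=\frac{d+1}2$. Summing over the plates proves both claims. ∎

### C.3 The smoothed target

**Lemma 4.** *Let $f_\delta=f*\phi_\delta$, with $0<\delta\le1$. Then*

$$\|\rho_{f_\delta}\|_1\le C\delta^{1-m},\qquad\|\rho_{f_\delta}\|_\infty\le C\delta^{-d-2},\qquad|f-f_\delta|\le C_q\big(1+\operatorname{dist}(\cdot,S)/\delta\big)^{-q}.$$

*Moreover, $(f-f_{D\varepsilon})(y+\varepsilon s\,n(y))\to g(y)\,e_D(s)$ for $s\ne0$.*

*Proof.* Any $\varphi$ as in (C.1) can be written as $\sum_j\partial_j\varphi^j$, with $\varphi^j$ of the same class. Since $\partial_jf=\mathbf 1_\Omega\,\partial_jg-g\,n_j\,dS$, we have

$$f*\varphi_\varepsilon=-\sum_j\varepsilon\,(g\,n_j\,dS)*\varphi^j_\varepsilon+\varepsilon\sum_j(\mathbf 1_\Omega\,\partial_jg)*\varphi^j_\varepsilon.$$

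Apply the same identity to the last sum, and continue until the volume terms carry the factor $\varepsilon^{d+1}$. Their densities $\rho$ then have bounded $L^1$ norm, by (9). The surface terms are covered by Lemma 3(i). Hence $\|\rho_{f*\varphi_\varepsilon}\|_1\le C\varepsilon^{1-m}$. Directly from (9), $\|\rho_{f*\varphi_\varepsilon}\|_\infty\le C\varepsilon^{-d-2}$.

Take $\varphi=\phi-\phi_2$ and choose $j$ with $1\le2^j\delta<2$. Then

$$f_\delta=f_{2^j\delta}+\sum_{0\le i<j}f*\varphi_{2^i\delta}.$$

The first term ranges over a bounded set of Schwartz functions. Summing geometric series gives the first two bounds.

The third bound follows from the rapid decay of $\phi$, together with $g-g*\phi_\delta=O(\delta^q)$ inside $\Omega$. The limit follows by rescaling, since $(\Omega-y)/\varepsilon$ tends to a half-space. ∎

## D Derivation of the loss asymptotics in Scenario 1

### D.1 The rescaled problem

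Fix a thin tube $\{y+z\,n(y):|z|<z_0\}$. We choose it so that $\mu$ is continuous and positive on its closure and has positive mass outside it. In the tube, write $\mu(x)\,dx=I(y,z)\,\mu(y)\,dS\,dz$, so that $I(y,0)=1$. Let

$$\mathcal X=L^2\big(S\times\mathbb R,\ \mu(y)\,dS\,ds\big).$$

We identify $L^2(\mu)$, equipped with the scalar product $\varepsilon^{-1}\langle\cdot,\cdot\rangle$, with $\mathcal X$ by a unitary map. The part of $P$ in the tube is sent to $I(y,\varepsilon s)^{1/2}P(y+\varepsilon s\,n(y))$ on $|s|<z_0/\varepsilon$. The part outside the tube is sent, by any unitary map, to the functions supported in $|s|\ge z_0/\varepsilon$.

Under this identification, (C.2), Lemma 4 and dominated convergence give the strong limits

$$F_\varepsilon\to\zeta h\quad\text{for a layer with profile }\zeta h,\qquad f-f_{D\varepsilon}\to g\,e_D.\tag{D.1}$$

Let $T$ be the large solution of $\varepsilon^m=\frac{\log T}{2T}$. For $P\in L^2(\mu)$, put $W(u)=\varepsilon^{-m}\langle P,\psi_u\rangle$. We treat two convex penalties at once:

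$$\Psi^{\rm hard}_\varepsilon(P)=\begin{cases}0,&\|W\|_\infty\le1,\\+\infty,&\text{otherwise,}\end{cases}\qquad\Psi^{\rm soft}_\varepsilon(P)=\frac{R(0)}{2T\varepsilon}\int\cosh(W\log T)\,\varpi\,du.$$

For either of them, put

$$E_\varepsilon(P)=\Psi_\varepsilon(P)-\varepsilon^{-1}\langle f,P\rangle.$$

Let $\mathcal D\subset\mathcal X$ be the closed convex set of all $P$ such that

$$P(y,\cdot)\in\frac{\theta(y)}{\mu(y)}\,\mathcal C_{\sigma(y)}\qquad\text{for almost every }y.$$

Define $E_0=+\infty$ outside $\mathcal D$, and

$$E_0(P)=-\int_Sg(y)\,\ell(P(y,\cdot))\,\mu(y)\,dS\qquad\text{on }\mathcal D.$$

By Lemma 1(ii),

$$|E_0(P)+(g\,e_D,P)_{\mathcal X}|\le CD^{1-m}\qquad\text{on }\mathcal D.\tag{D.2}$$

In particular, $E_0$ is continuous on $\mathcal D$.

**Proposition 3.** *For both penalties, $E_\varepsilon\to E_0$ in the sense of Mosco.*

*Proof.* **Step 1: a duality bound.** For a Schwartz function $F$, a number $\Lambda>1$ and small $\varepsilon$,

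$$\varepsilon^{-1}|\langle F,P\rangle|\le\Lambda\,\varepsilon^{m-1}\|\rho_F\|_1+C_\Lambda\,\varepsilon^m\|\rho_F\|_\infty\,T^{1-\Lambda}\,\Psi_\varepsilon(P).\tag{D.3}$$

Indeed, by (9) the left side equals $\varepsilon^{m-1}|\int\rho_FW\,du|$. This settles the hard penalty. For the soft one, split the integral at $|W|=\Lambda$. Where $|W|\ge\Lambda$, use

$$|W|\le2\Lambda\,T^{-\Lambda}\cosh(W\log T).$$

The coefficient of $\Psi_\varepsilon$ in (D.3) tends to zero in two cases:

- $\|\rho_F\|_\infty=O(\varepsilon^{-m})$, with any $\Lambda>1$;
- $\|\rho_F\|_\infty=O(\varepsilon^{-d-2})$, with $\Lambda=3$, since $\varepsilon^{m-d-2}\le\varepsilon^{-m}\le T$.

**Step 2: the linear term.** Apply the second case to $F=f_{D\varepsilon}$, using Lemma 4. For fixed $D$ we get

$$\varepsilon^{-1}\big|\langle f,P\rangle-\langle f-f_{D\varepsilon},P\rangle\big|\le CD^{1-m}+o(1)\,\Psi_\varepsilon(P).\tag{D.4}$$

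Together with (D.1), this shows that $\Psi_\varepsilon(P_\varepsilon)$ is bounded whenever $P_\varepsilon$ is bounded in $\mathcal X$ and $E_\varepsilon(P_\varepsilon)$ is bounded above.

Suppose next that $P_\varepsilon\to P\in\mathcal D$ weakly and that $\Psi_\varepsilon(P_\varepsilon)$ is bounded. Let $\varepsilon\to0$ and then $D\to\infty$ in (D.4), using (D.1) and (D.2). This gives

$$-\varepsilon^{-1}\langle f,P_\varepsilon\rangle\to E_0(P).\tag{D.5}$$

**Step 3: the lower bound.** Let $P_\varepsilon\to P$ weakly. Passing to a subsequence, we may assume that $E_\varepsilon(P_\varepsilon)$ is bounded above, so that $\Psi_\varepsilon(P_\varepsilon)$ is bounded. By (D.5) and $\Psi_\varepsilon\ge0$, it suffices to show that $P\in\mathcal D$.

Apply (D.3) to a layer with profile $\zeta h$ on a patch where $K\ne0$. Use Lemma 2(i) and (D.1), and let $\Lambda\downarrow1$. We obtain

$$\Big|\int_S\zeta(y)\,(P(y,\cdot),h)\,\mu(y)\,dS\Big|\le\|J'_\sigma h\|_1\int_S|\zeta|\,\theta\,dS.$$

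Since $\zeta$ is arbitrary, $\mu(y)\,|(P(y,\cdot),h)|\le\theta(y)\|J'_\sigma h\|_1$ for almost every $y$ with $K(y)\neq0$. Let $h$ run through a countable subset of $\mathcal S_0$ that is dense for the norm $\|h\|_2+\|J'_\sigma h\|_1$. Lemma 1(i) then gives the required inclusion on $\{K\ne0\}$.

Cover the compact set $\{K=0\}$ by finitely many neighborhoods from Lemma 3(ii), and repeat the argument with $\Lambda=3$. It gives $\mu(y)\,|(P(y,\cdot),h)|\le3C_\varphi/Q$ almost everywhere on this set. Since $Q$ is arbitrary, $P$ vanishes there. Thus $P\in\mathcal D$.

**Step 4: a dense class in $\mathcal D$.** Consider the finite sums

$$P(y,s)=\mu(y)^{-1}\sum_j\zeta_j(y)\,h_j(s)\tag{D.6}$$

with the following properties.

1. The $\zeta_j$ are smooth and have disjoint supports, each in a small patch where $K\ne0$.
2. We have $h_j\in\mathcal S_0$, $\|J_\sigma h_j\|_\infty\le1$, and $|\zeta_j|\le(1-2\delta)\theta$ for some $\delta>0$.
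3. The sets $S_j^*$ of Lemma 2 are pairwise disjoint.

We claim that these sums are dense in $\mathcal D$. Given an element $P$ of $\mathcal D$, approximate $\mu P/\theta$ on $\{K\neq0\}$ by a simple function of $y$ with values $h_j$ as in property 2. By inner regularity, its nonzero values may be taken on disjoint compact sets $S_j$ lying in small patches.

To arrange property 3, fix $i\ne j$. Let $y_i(\omega)$ and $y_j(\omega)$ be the points of the two patches whose normals are parallel to $\omega$. A hyperplane tangent to both $S_i$ and $S_j$ corresponds to a zero of

$$\omega\mapsto\omega\cdot\big(y_i(\omega)-y_j(\omega)\big).$$

At such a zero, the spherical gradient of this function is $y_i-y_j\ne0$. The points of common tangency therefore form a null set. Shrink the $S_j$ to compact sets that avoid it.

By compactness, the absence of common tangent hyperplanes persists in small neighborhoods of the $S_j$. Take $\zeta_j=(1-2\delta)\theta\chi_j$, where the $\chi_j$ are smooth cutoffs to these neighborhoods. This proves the claim.

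**Step 5: recovery.** Since $E_0$ is continuous on $\mathcal D$, a diagonal argument reduces the second Mosco condition to $P$ of the form (D.6).

Let $F_\varepsilon$ be the sum of the layers with profiles $\zeta_jh_j$. Put $P_\varepsilon=F_\varepsilon/\mu$ in the tube and $P_\varepsilon=0$ outside it. Then $P_\varepsilon\to P$ strongly. By (C.2), the truncation to the tube changes $W$ by $O(\varepsilon)$.

By Lemma 2(ii) and properties 2 and 3, we have $\|W\|_\infty\le1-\delta$ for small $\varepsilon$. So the hard penalty vanishes. The same lemma gives $|W|\le\frac12$ outside an $O(\varepsilon)$-neighborhood of $\bigcup_jS_j^*$, which has measure $O(\varepsilon)$. Hence

$$\Psi^{\rm soft}_\varepsilon(P_\varepsilon)\le\frac C{T\varepsilon}\big(\varepsilon\,T^{1-\delta}+T^{1/2}\big)\to0,$$

because $T\varepsilon\ge T^{1-1/m}\ge T^{3/5}$. Now (D.5) gives $E_\varepsilon(P_\varepsilon)\to E_0(P)$. ∎

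### D.2 Proof of Theorem 2

The limit problem decouples over $y$. Where $g\theta\ne0$, put $l(y)=\big(\theta/(\mu|g|)\big)^{1/m}$ and substitute

$$P(y,s)=g(y)\,h\big(s/l(y)\big).\tag{D.7}$$

By the homogeneity of $J_\sigma$, the constraint at $y$ becomes $h\in\mathcal C_{\sigma(y)}$. Both the squared norm and the linear term acquire the same factor $\mu g^2l=G$. Where $g\theta=0$, the minimizer and the flow considered below are zero, and so is $G$.

**Parts (a) and (b).** Use the hard penalty with $\varepsilon^m=\lambda$. By (11), Proposition 3 and Section 4.2,

$$\frac{\mathcal L(\lambda)}\varepsilon=-\min\big(E_\varepsilon+\tfrac12\|\cdot\|_{\mathcal X}^2\big)\ \longrightarrow\ -\min\big(E_0+\tfrac12\|\cdot\|^2_{\mathcal X}\big)=\int_Sk_\sigma\,G\,dS.$$

This is (a). Part (b) follows from Corollary 1.

**Part (c).** Let $p_t=\int_0^t(f-\tilde f_{t'})\,dt'$. By (A.2) with $\eta=\lambda=0$, and the symmetry of the initialization in $a$,

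$$\tilde f_t=R(0)\int\sinh\big(2\langle p_t,\psi_u\rangle\big)\,\psi_u\,\varpi\,du.$$

So $p_t$ is the gradient flow in $L^2(\mu)$, started at zero, of the convex function

$$E(p)=\frac{R(0)}2\int\cosh\big(2\langle p,\psi_u\rangle\big)\,\varpi\,du-\langle f,p\rangle.$$

Since $\|\dot p_t\|^2=2L(t)$, we have $E(0)-E(p_T)=2\int_0^TL\,dt$.

With the soft penalty, $E_\varepsilon(P)=E(TP)/(T\varepsilon)$. Therefore $P^\varepsilon_\tau=p_{T\tau}/T$ is the gradient flow of $E_\varepsilon$ in $\mathcal X$. Also $E_\varepsilon(0)=R(0)/(2T\varepsilon)\to0=E_0(0)$.

The flow of $E_0$ is given by (D.7) with $h=h^{\sigma(y)}_\tau$. Indeed, this curve satisfies the subgradient inequality at each $y$, and we may integrate that inequality over $S$. Proposition 3 and Section 4.2, applied at $\tau=1$, now give

$$\int_0^TL(t)\,dt\sim\frac T2\Big(\frac{\log T}{2T}\Big)^{\xi}\int_S\ell(h_1^\sigma)\,G\,dS.$$

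Because $L$ is nonincreasing, $L(T)$ lies between its averages over $[T,(1+\delta)T]$ and $[(1-\delta)T,T]$. Let $T\to\infty$ and then $\delta\to0$. We obtain

$$L(T)\sim\frac{1-\xi}2\Big(\frac{\log T}{2T}\Big)^{\xi}\int_S\ell(h_1^\sigma)\,G\,dS.$$

By (12), this is (c). ∎

## E Derivation of the exponent in Scenario 2

**Proof of Theorem 3.** By Corollary 1, it suffices to estimate $\mathcal L$.

*Upper bound.* For $F\in C_c^\infty(B)$ we have $\|\rho_F\|_1\le C\|F\|_{H^m}$ (compare Mao et al., 2024). For bounded $b$, this follows from (9), the Cauchy–Schwarz inequality and Plancherel's theorem. For large $b$, it follows from $|M_{d+1}F|\le C\|F\|_1|b|^{-d-2}$.

Let $\chi\in C_c^\infty(B)$ equal one on $\operatorname{supp}\mu$. By (13), the second moment of $\widehat{\chi f}(k)$ is $O(\langle k\rangle^{-d-\beta})$. So, almost surely, $\chi f\in H^{\beta'/2}$ for every $0<\beta'<\beta$. Using $F=\chi\cdot\big((\chi f)*\phi_\varepsilon\big)$ in (6) gives

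$$\mathcal L(\lambda)\le C\big(\varepsilon^{\beta'}+\lambda\,\varepsilon^{\beta'/2-m}\big).$$

Choose $\varepsilon^{m+\beta'/2}=\lambda$ and let $\beta'\uparrow\beta$. This gives $\mathcal L(\lambda)\le\lambda^{\xi+o(1)}$.

*Lower bound.* Let $\varphi=\Delta^{d+2}\varphi_0$, where $\varphi_0$ is smooth and supported in the unit cube, and $\|\varphi\|_2=1$. In a ball where $\mu\ge c$, place of order $\varepsilon^{-d}$ disjointly supported copies

$$\varphi_j=\varepsilon^{-d/2}\varphi\big((\cdot-x_j)/\varepsilon\big)$$

on a grid. Put $\nu=\frac{d+\beta}2$. For all coefficient vectors $z$,

$$\Big\|\sum_jz_j\varphi_j\Big\|_{H^{-\nu}}\asymp\varepsilon^\nu|z|.$$

The upper estimate follows by interpolation between $L^2$ and $H^{-2(d+2)}$. The lower one follows by duality from the bound $C\varepsilon^{-\nu}|z|$ in $H^\nu$.

By (13), the Gaussian vector $X_j=\int f\varphi_j\,dx$ thus has covariance comparable to $\varepsilon^{d+\beta}$ times the identity. Chebyshev's inequality gives $|X|^2\asymp\varepsilon^\beta$ with probability $1-O(\varepsilon^d)$.

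Put $F=\sum_jX_j\varphi_j$. The integral $\int\varphi_j\psi_u\,dx$ is $O(\varepsilon^{1+d/2})$. It vanishes unless the hyperplane of $u$ meets the cube of $\varphi_j$, which happens for $O(\varepsilon^{1-d})$ indices. So $\int F\psi_u\,dx$ is Gaussian with variance $O(\varepsilon^{2m+\beta})$. It is also $C|X|$-Lipschitz in $u$. A union bound over a net of mesh $\varepsilon^m$ gives, with probability $1-O(\varepsilon)$,

$$\sup_u\Big|\int F\psi_u\,dx\Big|\le\lambda_\varepsilon:=C\,\varepsilon^{m+\beta/2}\sqrt{\log(1/\varepsilon)}.$$

Use $P=c'F/\mu$ in (11), with a small constant $c'>0$. Since $\int fF\,dx=\int F^2dx=|X|^2$, we obtain $\mathcal L(\lambda_\varepsilon)\ge c''\varepsilon^\beta$. By the Borel–Cantelli lemma, this holds almost surely for all small dyadic $\varepsilon$. The monotonicity of $\mathcal L$ then gives $\mathcal L(\lambda)\ge\lambda^{\xi+o(1)}$. ∎

**The random ReLU network.** For this process, the variance in (13) is comparable to $\int\big(\int\varphi\,\psi_u\,dx\big)^2du$. Consider the function

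$$b\mapsto\int\varphi(x)\,(\omega\cdot x-b)_+\,dx.$$

It vanishes for large $b$. Its second derivative is $M_0\varphi(\omega,\cdot)$, which is supported in a fixed interval. The variance is therefore comparable to $\int\|M_0\varphi(\omega,\cdot)\|^2_{H^{-2}}\,d\omega$.

For functions supported in a fixed ball, the Radon transform gains exactly $\frac{d-1}2$ derivatives in these norms (Natterer, 1986, Theorem II.5.1). Hence the variance is comparable to $\|\varphi\|^2_{H^{-(d+3)/2}}$, which is (13) with $\beta=3$.
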